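\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}

\title{Geometric Ergodicity of a Modified Gibbs Sampler\\ with Large Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson and Flegal modified the Gibbs sampler so that each update avoids a neighborhood of the current value. They showed that geometric ergodicity is preserved when the conditional mass $q$ of the neighborhoods is below $1/2$ and small relative to a drift rate. We show that for intervals, balls, ellipsoids and rectangles every $q<1$ is allowed. For ellipsoids the spectral gap is at least $(1-q)^2/288$ times that of the Gibbs sampler, in every dimension, and the order $(1-q)^2$ is optimal. We also characterize the centrally symmetric convex shapes for which every $q<1$ is allowed. All shapes qualify in dimension at most four, but not in dimension five. For arbitrary symmetric neighborhoods the exact condition is $q<1/2$.
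\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_m)$ be a random vector with blocks $X_i\in\R^{d_i}$, distribution $\varpi$ and state space $\X$, and let $X_{-i}$ collect every block but the $i$th. The random scan Gibbs sampler (GS) generates a Markov chain $X^{(0)},X^{(1)},\ldots$ by choosing block $i$ with probability $p_i>0$ and redrawing it from its full conditional distribution. Averages along the chain are then used to estimate $E_\varpi f$. A chain with kernel $P$ is \emph{geometrically ergodic} if there are a function $M$, finite at $\varpi$-almost every $x$, and a constant $t<1$ such that
\begin{equation}\label{eq:ge}
\|P^n(x,\cdot)-\varpi\|_{\mathrm{TV}}:=\sup_A|P^n(x,A)-\varpi(A)|\le M(x)\,t^n\qquad\text{for all }n .
\end{equation}
For reversible chains, this property yields a central limit theorem for every $f\in L^2(\varpi)$ \citep{rr97}.

Extending an idea of \citet{liu} from discrete spaces, \citet{jf} introduced a conditional Metropolis-Hastings sampler (CMH) whose proposals are drawn from the full conditional with a neighborhood of the current value removed. Let $q_{\min}$ and $q_{\max}<1$ bound the conditional mass of these neighborhoods. Their main theorem assumes that both samplers are Harris ergodic and Feller and that the GS satisfies a drift condition $P_{GS}V\le\gamma V+b$. It concludes that the CMH is geometrically ergodic if
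\begin{equation}\label{eq:jf}
q_{\max}<\frac12\qquad\text{and}\qquad \frac{1-2q_{\max}+q_{\min}q_{\max}}{1-q_{\min}}>\gamma .
\end{equation}
This forces $q_{\max}<1-\gamma$, so a slow GS leaves room only for very small neighborhoods. In their simulations, however, the best performance comes from neighborhoods far too large for \eqref{eq:jf}.

We remove the second condition in \eqref{eq:jf} for all symmetric neighborhoods, and we remove both conditions for the shapes used in practice. More precisely, when the neighborhoods are translates of a centrally symmetric convex body, we identify a covering property of the body that is necessary and sufficient for $q_{\max}<1$ to be the only restriction on their size. The results come with explicit comparisons of spectral gaps.

Inheritance of convergence rates by hybrid Gibbs samplers has been studied by \citet{rr97,rr98} and \citet{jrr}. The closest general results are those of \citet{qjw}, who compare a hybrid sampler with the GS given a uniform bound on the spectral gaps of its conditional updates, and \citet{kjq}, who treat deterministic scans under a similar hypothesis. We use the decomposition of Dirichlet forms in \citet[Theorem 2]{qjw}. What has to be supplied is the conditional gap. This is easy when $q_{\max}<1/2$. When $q_{\max}\ge1/2$ two states may have no move in common, and the answer depends on geometry. Our main contribution is this case, in which we assume no log-concavity, smoothness or tail condition.

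Section \ref{sec:cmh} describes the CMH and states the results. Section \ref{sec:ex} applies them to the Normal-Normal and random effects models of \citet{jf}. The proofs are collected in the appendix.

\section{The Conditional Metropolis-Hastings Sampler}\label{sec:cmh}

\subsection{The algorithm}

Let $\pi$ be a density of $\varpi$ with respect to a product $\mu=\mu_1\times\cdots\times\mu_m$ of $\sigma$-finite Borel measures, and take $\X=\{\pi>0\}$. We assume that for every $x\in\X$ and every $i$ the section $\pi(\cdot,x_{-i})$ can be normalized to give the full conditional density $\pi(\cdot|x_{-i})$. When $i$ and $x_{-i}$ are fixed, we write $\nu$ for this conditional distribution and $B(u)=B_i(u|x_{-i})$ for the neighborhood of $u$. The neighborhoods are jointly measurable in their arguments. Put $D(u)=1-\nu(B(u))$.

To update block $i$ from the value $u$, the CMH draws $v$ from $\nu$ conditioned on $v\notin B(u)$, and accepts it with probability $\min\{1,D(u)/D(v)\}$. Accepted moves therefore have density
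\begin{equation}\label{eq:k}
k(u,v)=\frac{I(v\notin B(u))}{\max\{D(u),D(v)\}}
\end{equation}
with respect to $\nu$. Empty neighborhoods give an exact Gibbs update. Unless stated otherwise, the neighborhoods are \emph{symmetric}: $v\in B(u)$ if and only if $u\in B(v)$. By \eqref{eq:k}, this is what makes the update reversible. Reversibility is also used by \citet{jf}, although they do not state the symmetry requirement.

Let $q_i$ be the supremum of $\nu(B(x_i))$ over $x\in\X$. Like \citet{jf}, we assume throughout that
\begin{equation}\label{eq:q}
q_{\max}:=\max_i q_i<1 .
\end{equation}

A \emph{body} is a compact convex set $C\subset\R^d$ with nonempty interior and $C=-C$. Block $i$ \emph{uses bodies} if $B(u)=u+C$, where the body $C$ may depend on $x_{-i}$. For such a block, we let the supremum defining $q_i$ run over all centers $u\in\R^{d_i}$. This changes nothing when the section of $\X$ is $\R^{d_i}$. Nor does it when the section is closed and convex and $C$ is an ellipsoid, or when the section and $C$ are closed rectangles parallel to the axes. In those cases, projecting the center onto the section can only increase the mass.

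\subsection{Convergence}

For a $\varpi$-reversible kernel $P$, define the Dirichlet form and the (right) spectral gap by
\[
\E_P(f)=\frac12\iint\{f(x)-f(y)\}^2P(x,dy)\,\varpi(dx),\qquad
\Gap(P)=\inf_{0<\Var_\varpi f<\infty}\frac{\E_P(f)}{\Var_\varpi f}.
\]
We say that a body $C$ has the \emph{covering property} if, for all nonempty finite sets $S,T\subset\R^d$,
\[
s-t\in C\ \text{ for all } s\in S,\ t\in T\quad\Longrightarrow\quad S\cup T\subset z+C\ \text{ for some } z\in\R^d .
\]
In words, if the neighborhoods forbid every move between $S$ and $T$, then one neighborhood covers both sets.

To handle every starting point, rather than almost every one, we use the following condition.
\begin{itemize}
\item[(R)] There are a measurable $W:\X\to[1,\infty)$ and constants $L,r>0$ such that $P_{GS}W\le LW$ and
$\sup_{y\in\X}\pi(x_i|y_{-i})\,W(y)^{-r}<\infty$ for every $x\in\X$ and every $i$.
\end{itemize}
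Condition (R) does not involve the neighborhoods. It holds if the full conditional densities are bounded, or bounded by a power of a GS drift function.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:q}, and suppose that each block $i$ is of one of the following types, with the constant $\eta_i$ shown:
\begin{center}
\begin{tabular}{lll}
(a) & it has arbitrary symmetric neighborhoods and $q_i<1/2$, & $\eta_i=1-2q_i$;\\[2pt]
(b) & it uses ellipsoids, & $\eta_i=(1-q_i)^2/288$;\\[2pt]
(c) & it uses bodies with the covering property, & $\eta_i=(1-q_i)^2/\{4(d_i+2)^3\}$.
\end{tabular}
\end{center}
Let $\eta=\min_i\eta_i$.
\begin{enumerate}
\item[(i)] For all $f\in L^2(\varpi)$ we have $\eta\,\E_{GS}(f)\le\E_{CMH}(f)\le2\,\E_{GS}(f)$. In particular,
\[
\eta\Gap(P_{GS})\le\Gap(P_{CMH})\le2\Gap(P_{GS}).
\]
\item[(ii)] Suppose that some block is of type (a), or that some block has full conditionals with connected support, or that the CMH is Harris ergodic. Then the CMH is geometrically ergodic if and only if the GS is.
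\item[(iii)] Under (R), either sampler, if geometrically ergodic, satisfies \eqref{eq:ge} with $M(x)<\infty$ for every $x\in\X$.
\end{enumerate}
\end{theorem}

No drift rate or Feller property enters the theorem. The ``only if'' direction of (ii) is due to \citet[Theorem 2]{jf}. Their main theorem concerns every starting point, whereas ours needs (R) to include a null set of starting points. The hypothesis in (ii) serves only to exclude periodicity. Some such hypothesis is needed: for the uniform distribution on $\{0,1\}^m$ and intervals of radius $1/4$, the CMH flips one coordinate at every step.

\medskip
\noindent\emph{Example.} Let $\varpi$ be uniform on the unit square, with $B(u)=u\pm\varepsilon/2$ and $q_{\max}=\varepsilon<1$. \citet{jf} offer this example as evidence that $q_{\max}<1/2$ is needed, on the grounds that the center of the square cannot be visited when $\varepsilon>1/2$. However, the value $1/2$ lies outside $B(u)$ for every $u<(1-\varepsilon)/2$. By Theorem \ref{thm:main}, this CMH is geometrically ergodic for every $\varepsilon<1$.

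\medskip
The next result shows that type (c) includes all the usual shapes.

\begin{proposition}\label{prop:shapes}
The covering property holds for every body in dimension $d\le4$, for every ellipsoid, and for every Cartesian product of bodies that have the property. In particular, it holds for rectangles of any dimension. For each $d\ge5$, it fails for some body in $\R^d$.
\end{proposition}

Neither the covering property nor the threshold in (a) can be relaxed. By a \emph{counterexample} we mean a target with an everywhere positive density on $\R^d\times\{1,2,\ldots\}$, together with a CMH that satisfies \eqref{eq:q} and updates the second block exactly, such that the GS is uniformly ergodic while the CMH is Harris ergodic but not geometrically ergodic.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(i)] For every body $C$ without the covering property, there is a counterexample whose first block has neighborhoods $u+C$.
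\item[(ii)] For every $q>1/2$, there is a counterexample whose first block uses a fixed body and has $q_1\le q$.
\item[(iii)] There is a counterexample with $d=1$, symmetric neighborhoods and $q_1\le1/2$.
\end{enumerate}
\end{theorem}

Thus a body preserves geometric ergodicity for all targets satisfying \eqref{eq:q}, periodicity aside, exactly when it has the covering property. We turn next to the constants $\eta_i$.

\begin{proposition}\label{prop:const}
In each of the following cases, there is a target with $\Gap(P_{GS})>0$ and a CMH with $q_{\max}=q$ for which $\Gap(P_{CMH})/\Gap(P_{GS})$ is at most the stated value:
\begin{enumerate}
\item[(i)] $1-2q$, for symmetric neighborhoods and any $q\in(0,1/2)$;
\item[(ii)] $8(1-q)^2$, for translates of any given body and any $q\in(1/2,1)$;
\item[(iii)] $2/d$, for translates of the cube $[-1,1]^d$, $d\ge2$, and $q=1/2$.
\end{enumerate}
\end{proposition}

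So the constant in (a) is exact, and the one in (b) is optimal up to a factor that depends on neither $q_i$ nor $d_i$. In (c) some dependence on the dimension is unavoidable, even for cubes. We have not determined the best power of $d_i$.

\section{Examples}\label{sec:ex}

We revisit the two models of \citet{jf}. Our conclusions concern geometric ergodicity. They do not say which neighborhood size is the most efficient.

\subsection{Normal-Normal model}

Let $\varpi$ be the bivariate Normal distribution with full conditionals
\[
X_1|X_2\sim N(X_2,1)\qquad\text{and}\qquad X_2|X_1\sim N(X_1/2,\,1/2),
\]
and let $p_1=p_2=1/2$. The GS is geometrically ergodic \citep[Section 3.1]{jf}. The sampler $\mathrm{CMH}_c$ removes all values within $c$ conditional standard deviations of the current one. \citet{jf} establish geometric ergodicity for $c<0.1573$, find $c=1.5$ the most efficient in simulations, and leave larger values of $c$ open.

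They also consider $\mathrm{CMH}_q$, which removes the interval of conditional mass $q$ centered at the current value, and they treat $q<1/4$. These neighborhoods are not symmetric, so the Metropolis-Hastings rule must also reject any proposal $v$ with $u\in B(v)$. We take $\mathrm{CMH}_q$ to include this correction.

\begin{proposition}\label{prop:nn}
For every $c>0$, $\mathrm{CMH}_c$ is geometrically ergodic from every starting point. Its gap is at least $\Phi(-c)^2\Gap(P_{GS})/27$, where $\Phi$ is the standard Normal distribution function. The sampler $\mathrm{CMH}_q$ is geometrically ergodic from every starting point if $q<1/2$, and is reducible if $q>1/2$.
\end{proposition}

\subsection{Bayesian random effects model}

For $i\le K$ and $j\le J$, let $Y_{ij}\sim N(\theta_i,\lambda_e^{-1})$ and $\theta_i\sim N(\xi,\lambda_\theta^{-1})$, conditionally independently. Take independent proper priors $\xi\sim N(m_0,s_0^{-1})$, $\lambda_\theta\sim\mathrm{Gamma}(a_1,b_1)$ and $\lambda_e\sim\mathrm{Gamma}(a_2,b_2)$. The three blocks are $\theta$, $\xi$ and $\lambda=(\lambda_\theta,\lambda_e)$.

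The full conditional of $\theta$ is Normal with covariance $(\lambda_\theta+J\lambda_e)^{-1}I_K$, and that of $\xi$ is Normal with variance $(s_0+K\lambda_\theta)^{-1}$. Given $(\theta,\xi)$, the two precisions are independent Gamma variables with fixed shapes and with rates at least $b_1$ and $b_2$. The neighborhoods are a ball for $\theta$, an interval for $\xi$ and a rectangle for $\lambda$. Their radii, or half-widths, are $\varepsilon_\theta$, $\varepsilon_\xi$ and $\varepsilon_\lambda$ conditional standard deviations.

\begin{proposition}\label{prop:re}
If the GS for this posterior is geometrically ergodic, then for all $\varepsilon_\theta,\varepsilon_\xi,\varepsilon_\lambda>0$ the CMH is geometrically ergodic from every starting point.
\end{proposition}

For the setting used by \citet{jf}, geometric ergodicity of the GS is due to \citet{jj}. In that setting the earlier guarantee for the CMH requires $\varepsilon_\theta\le0.6567$, $\varepsilon_\xi\le0.1467$ and $\varepsilon_\lambda\le0.0009$. Proposition \ref{prop:re} covers all the reported experiments, including the most efficient choice $(2.3,1.4,1.9)$.

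\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}(i)}\label{sec:gap}

Fix $i$ and $x_{-i}$, and put $d=d_i$ and $\delta=1-q_i$. Call $u$ and $v$ \emph{far} if $v\notin B(u)$. For $g\in L^2(\nu)$, let
\begin{align*}
\E_k(g)&=\frac12\iint\{g(u)-g(v)\}^2k(u,v)\,\nu(du)\nu(dv),\\
\D(g)&=\frac12\iint\{g(u)-g(v)\}^2I(u,v\text{ far})\,\nu(du)\nu(dv).
\end{align*}
The function $k$ is symmetric, $k(u,v)\ge I(u,v\text{ far})$, and $\int k(u,v)\nu(dv)\le1$. Hence $\D(g)\le\E_k(g)\le2\Var_\nu g$. As in \citet{qjw}, conditioning on $X_{-i}$ gives
\[
\E_{CMH}(f)=\sum_ip_iE_\varpi\big[\E_k(f(\cdot,X_{-i}))\big],\qquad
\E_{GS}(f)=\sum_ip_iE_\varpi\big[\Var_\nu f(\cdot,X_{-i})\big].
\]
It is therefore enough to prove that
\begin{equation}\label{eq:poinc}
\D(g)\ge\eta_i\Var_\nu g .
\end{equation}

\paragraph{Type (a).}
We may assume that $E_\nu g=0$. By symmetry of the neighborhoods,
\[
\Var_\nu g-\D(g)\le\iint\{g(u)^2+g(v)^2\}I(v\in B(u))\,\nu(du)\nu(dv)\le2q_i\Var_\nu g .
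\]

\medskip
For the other two types we use a randomized form of the path method of \citet{ds} and \citet{sinclair}. Given a list of points, its \emph{far graph} joins two entries when they are far.

\begin{lemma}\label{lem:path}
Let $Z_1,\ldots,Z_N$ be random points such that $(Z_1,Z_2)$ has law $\nu\times\nu$, and each pair $(Z_j,Z_l)$ with $j\ne l$ has law at most $\Lambda\,\nu\times\nu$. Let $G$ be an event independent of $(Z_1,Z_2)$. Suppose that, on $G$, the far graph contains a path from $Z_1$ to $Z_2$ with at most $\ell$ edges. Then
\[
\Pr(G)\Var_\nu g\le\Lambda\,\ell\binom N2\D(g).
\]
\end{lemma}

\begin{proof}
Applying the Cauchy-Schwarz inequality along a simple path gives
\[
I_G\,\{g(Z_1)-g(Z_2)\}^2\le\ell\sum_{j<l}\{g(Z_j)-g(Z_l)\}^2I(Z_j,Z_l\text{ far}).
\]
The left side has mean $2\Pr(G)\Var_\nu g$, and each term of the sum has mean at most $2\Lambda\D(g)$.
\end{proof}

\paragraph{Type (b).}
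After a linear change of variables, $C$ is the Euclidean unit ball, and
\[
\nu\{v:|v-z|>1\}\ge\delta\qquad\text{for every }z\in\R^d .
\]
We grow two clusters of points until they are too spread out to lie within distance $1$ of each other. The growth rule is a random analogue of the greedy core-set construction of \citet{bc}, and the final step is in the spirit of the colorful Jung theorem of \citet{akopyan}.

Draw $U_1$ from $\nu$. Given $U_1,\ldots,U_j$, with average $\bar U_j$, draw $U_{j+1}$ from $\nu$ conditioned on $|U_{j+1}-\bar U_j|>1$. Generate $U_1,\ldots,U_4$ in this way, and then, independently, $V_1,\ldots,V_5$. Given all earlier points, each of the nine points has density at most $1/\delta$ with respect to $\nu$. Every pair therefore has law at most $\delta^{-2}\nu\times\nu$. The pair $(U_1,V_1)$ has law $\nu\times\nu$.

By convexity of the ball, $U_{j+1}$ is far from at least one of $U_1,\ldots,U_j$. So the far graph on $U_1,\ldots,U_4$ is connected, and likewise that on $V_1,\ldots,V_5$. The sums of squares $\Sigma_j=\sum_{l\le j}|U_l-\bar U_j|^2$ satisfy
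\[
\Sigma_{j+1}=\Sigma_j+\frac j{j+1}|U_{j+1}-\bar U_j|^2>\Sigma_j+\frac j{j+1}.
\]
Hence $\Sigma_4>23/12$, and the corresponding sum for the second cluster satisfies $\Sigma_5'>163/60$. It follows that
\[
\frac1{20}\sum_{j=1}^4\sum_{l=1}^5|U_j-V_l|^2=\frac{\Sigma_4}4+\frac{\Sigma_5'}5+|\bar U_4-\bar V_5|^2>\frac{23}{48}+\frac{163}{300}=\frac{1227}{1200}>1 .
\]
Thus some $U_j$ is far from some $V_l$, and the far graph on all nine points is connected almost surely. Lemma \ref{lem:path}, applied to the endpoints $U_1$ and $V_1$ with $N=9$, $\ell=8$ and $\Lambda=\delta^{-2}$, gives $\Var_\nu g\le288\,\delta^{-2}\D(g)$.

\paragraph{Type (c).}
We use Helly's theorem: a finite family of convex subsets of $\R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection. Since $C=-C$, points $y_1,\ldots,y_n$ lie in one translate of $C$ exactly when $\bigcap_j(y_j+C)\neq\emptyset$.

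Let $Y_1,Y_2,\ldots$ be independent with law $\nu$, and let $\omega_n$ be the probability that $Y_1,\ldots,Y_n$ lie in one translate of $C$. We claim that
\begin{equation}\label{eq:sample}
\omega_n\le\frac{d+1}{(n+1)\delta}.
\end{equation}
The argument is that of the sampling lemma of \citet{gw}. Let $F$ be the intersection of the sets $Y_l+C$ over $l\le n+1$, and let $F_j$ be the same intersection with $l=j$ omitted. When these compact convex sets are nonempty, let $z$ and $z_j$ be their unique points of least Euclidean norm. These are Borel functions of the sample. Call $j$ \emph{critical} if $F_j\ne\emptyset$ and $Y_j\notin z_j+C$. Conditioning on the other $n$ points shows that $j$ is critical with probability at least $\delta\omega_n$.

Let $O=\R^d$ if $F$ is empty, and $O=\{y:|y|<|z|\}$ otherwise. Then $O$ is convex and $O\cap F=\emptyset$. By Helly's theorem there is a set $J$ of at most $d+1$ indices with $O\cap\bigcap_{l\in J}(Y_l+C)=\emptyset$. Suppose that $j$ is critical. Then $z_j\in O$: this is trivial if $F$ is empty, and otherwise it holds because $z\in F_j$ and $z\ne z_j$. So $O\cap F_j\neq\emptyset$, which forces $j\in J$. There are thus at most $d+1$ critical indices, and taking expectations proves \eqref{eq:sample}.

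Now set $n=\lfloor2(d+1)/\delta\rfloor$, and let $G$ be the event that $Y_1,\ldots,Y_n$ lie in no single translate of $C$. By \eqref{eq:sample}, $\Pr(G)\ge1/2$. Let $U$ and $V$ be two further independent draws from $\nu$. On $G$, Helly's theorem provides at most $d+1$ of the $Y_j$ that lie in no single translate. The far graph on these points together with $U$ and $V$ is connected. Otherwise its vertices would split into two nonempty classes with all cross differences in $C$, and the covering property would place all of them in one translate.

Apply Lemma \ref{lem:path} to $U,V,Y_1,\ldots,Y_n$, with $\ell=d+2$, $\Lambda=1$ and $N=n+2\le2(d+2)/\delta$. This gives $\Var_\nu g\le4(d+2)^3\delta^{-2}\D(g)$, and completes the proof of \eqref{eq:poinc}.

\subsection{Proof of Theorem \ref{thm:main}(ii)}\label{sec:erg}

We use two standard facts about an irreducible aperiodic chain on a countably generated space with stationary distribution $\varpi$. First, it converges to $\varpi$ in total variation from almost every point \citep[Theorem 4]{rr04}. Second, if it is reversible, then it is geometrically ergodic if and only if its operator norm on $L_0^2(\varpi)$, the space of mean zero functions, is less than $1$ \citep{rr97,rt}.

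Let $P$ be the kernel of either sampler; the GS is the CMH with empty neighborhoods. With $\delta=1-q_{\max}$, all its move densities satisfy
\begin{equation}\label{eq:K}
k(u,v)=k(v,u)\le1/\delta,\qquad\int k(u,v)\,\nu(dv)\ge\delta .
\end{equation}

\paragraph{Step 1: absolute continuity.}
Let $\tau$ be the first time by which every block has had a proposal accepted, and let $p_*=\min_ip_i$. By \eqref{eq:K}, from any starting point,
\begin{equation}\label{eq:tau}
\Pr(\tau>n)\le m(1-\delta p_*)^n .
\end{equation}
For each pattern of acceptances, the accepted values have a joint density. On $\{\tau\le n\}$, every block of $X^{(n)}$ is one of these values. So the law of $X^{(n)}$ on this event is absolutely continuous with respect to $\mu$, and hence to $\varpi$. Consequently, convergence in total variation from almost every point implies convergence from every point. In particular, if $P$ is geometrically ergodic, then it is irreducible and aperiodic, and $\Gap(P)>0$.

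\paragraph{Step 2: a positive gap implies irreducibility.}
Suppose that $\Gap(P)>0$ and $\varpi(A)>0$. The set $H=\{x:P^n(x,A)=0\text{ for all }n\ge0\}$ is absorbing, so $\E_P(I_H)=0$ and $\varpi(H)\in\{0,1\}$. Since $H$ is disjoint from $A$, it is null. By Step 1, the chain reaches $H^c$, and then $A$, with positive probability from every point.

\paragraph{Step 3: aperiodicity.}
An irreducible reversible chain has period $1$ or $2$. Suppose that the period is $2$. Then there is a function $f:\X\to\{-1,1\}$ with $f(X^{(1)})=-f(X^{(0)})$ almost surely under stationarity. For each $i$ and almost every $x_{-i}$, the sets $A_\pm=\{u:f(u,x_{-i})=\pm1\}$ then have the property that almost no two points of the same set are far.

If block $i$ is of type (a), this is impossible. One of the two sets has mass at least $1/2$, and up to a null set it would lie in a single neighborhood.

Suppose instead that block $i$ uses a body $C$ and that $\nu$ has connected support. Let $F_\pm$ be the supports of the restrictions of $\nu$ to $A_\pm$. Since $C$ is closed, any two points of $F_+$ differ by an element of $C$, and the same holds for $F_-$. These two closed sets cover the support of $\nu$, so either one is empty or they have a common point. In both cases a single translate of $C$ has mass $1$, contrary to \eqref{eq:q}.

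Harris ergodicity includes aperiodicity by definition. So under the hypothesis of (ii), a sampler with a positive gap is aperiodic. For the GS this always applies, since its blocks are of type (a).

\paragraph{Step 4: the lower end of the spectrum.}
Let $P$ be irreducible and aperiodic with $\Gap(P)>0$. We check that $-1$ is not in its spectrum; no novelty is claimed for this general fact. Otherwise there are unit vectors $f_n\in L_0^2(\varpi)$ with $\|Pf_n+f_n\|_2\to0$. Since $\big||a|-|b|\big|\le|a+b|$,
\[
\E_P(|f_n|)\le\langle f_n,f_n+Pf_n\rangle\to0 .
\]
The gap then gives $|f_n|\to1$ in $L^2$. Hence the signs $s_n\in\{-1,1\}$ of $f_n$ satisfy $\|s_n-f_n\|_2\to0$. It follows that $E_\varpi s_n\to0$, and that $\langle s_n,P^{2l}s_n\rangle\to1$ for each fixed $l$. On the other hand,
\[
\langle s_n,P^{2l}s_n\rangle\le(E_\varpi s_n)^2+2\int\|P^{2l}(x,\cdot)-\varpi\|_{\mathrm{TV}}\,\varpi(dx),
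\]
and the last term is below $1/2$ for large $l$. This is a contradiction. So $P$ has norm less than $1$ on $L^2_0(\varpi)$, and is geometrically ergodic.

\medskip
We have shown that each sampler is geometrically ergodic exactly when its gap is positive. Part (i) now gives (ii).

\subsection{Proof of Theorem \ref{thm:main}(iii)}\label{sec:all}

Let $P$ be either kernel, assumed geometrically ergodic, and let $\rho\in(0,1)$ bound its norm on $L_0^2(\varpi)$. By \eqref{eq:K} and (R), $PW\le W+\delta^{-1}P_{GS}W\le L'W$, where $L'=1+L/\delta$.

Fix a starting point $x$ and an integer $\ell\ge1$. Put $R=(2L')^\ell$, and let $G$ be the event that $\tau\le\ell$ and $W(X^{(j)})\le R$ for all $j\le\ell$. By \eqref{eq:tau} and Markov's inequality,
\begin{equation}\label{eq:bad}
\Pr(G^c)\le m(1-\delta p_*)^\ell+(\ell+1)2^{-\ell}W(x).
\end{equation}

We bound the density of $X^{(\ell)}$ on $G$ by reversing paths. For each of the first $\ell$ iterations, record either a rejection or the index of the block whose proposal was accepted. There are at most $(m+1)^\ell$ such patterns. Fix one whose accepted blocks $i_1,\ldots,i_s$ include all $m$ indices. Let $y^0=x,y^1,\ldots,y^s$ be the successive states, and write $\pi_j=\pi(\cdot\,|y^j_{-i_j})$. The states $y^{j-1}$ and $y^j$ differ only in block $i_j$. So, on this pattern, the joint density of the accepted values is at most
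\[
\delta^{-\ell}\prod_{j=1}^s\pi_j(y^j_{i_j})=\delta^{-\ell}\,\frac{\pi(y^s)}{\pi(x)}\prod_{j=1}^s\pi_j(y^{j-1}_{i_j}).
\]

Consider the product on the right. For the $m$ indices $j$ at which a block is updated for the first time, the factor is $\pi_j(x_{i_j})$. On $G$ this is at most $a(x)R^r$, where $a(x)<\infty$ is the largest of the suprema in (R). For every other $j$, the variable $y^{j-1}_{i_j}$ is the accepted value that is overwritten at step $j$. It occurs neither in $y^s$ nor in any later factor. Integrate these variables out in increasing order of $j$; each integral is at most $1$. Summing over patterns, we find that the law of $X^{(\ell)}$ on $G$ has a density with respect to $\varpi$ bounded by $b(x)\Gamma^\ell$, where
\[
b(x)=a(x)^m/\pi(x),\qquad\Gamma=(m+1)\,\delta^{-1}(2L')^{rm}.
\]

Contraction in $L_0^2(\varpi)$ now gives, for $n\ge\ell$,
\[
\|P^n(x,\cdot)-\varpi\|_{\mathrm{TV}}\le\Pr(G^c)+b(x)\,\Gamma^\ell\rho^{\,n-\ell}.
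\]
Choose $\epsilon\in(0,1)$ with $\Gamma^\epsilon\rho^{1-\epsilon}<1$, and take $\ell=\lfloor\epsilon n\rfloor$. By \eqref{eq:bad}, both terms decay geometrically in $n$, at a rate that does not depend on $x$.

\subsection{Proof of Proposition \ref{prop:shapes}}\label{sec:shapes}

Let $S$ and $T$ be nonempty finite sets with all differences $s-t$ in $C$.

Suppose that $d\le4$. By Helly's theorem, it suffices to cover any five or fewer points of $S\cup T$. One of the two sets, say $T$, contributes at most two of them. Choose $t,t'\in T$, possibly equal, that include its contribution, and put $z=(t+t')/2$. By convexity, $s-z\in C$ for every $s\in S$. Also $t-z=\{(t-s)+(s-t')\}/2\in C$, and similarly $t'-z\in C$.

Suppose that $C$ is an ellipsoid, which we may take to be the unit ball. Let $z$ be the projection of a point of $T$ onto the convex hull of $S$. Projection does not increase the distance to any point of $S$, so $S\subset z+C$. Since $z$ is a convex combination of points of $S$, also $T\subset z+C$.

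For a Cartesian product, choose a center in each factor separately.

For the negative statement, we use a complete bipartite configuration. Such configurations also serve as extremal examples for related barycentric inequalities \citep{no}. For $r\ge3$, let
\[
C_r=\Big\{y\in\R^{2r}:\ \sum_{j}y_j=0,\ \ \sum_{j\le r}|y_j|\le1,\ \ \sum_{j>r}|y_j|\le1\Big\},
\]
which is a body in a space of dimension $2r-1$. Let $S=\{e_1,\ldots,e_r\}$ and $T=\{e_{r+1},\ldots,e_{2r}\}$ consist of standard basis vectors. They lie in the parallel hyperplane $\sum_jy_j=1$, and all differences $s-t$ belong to $C_r$.

Suppose that $z+C_r$, with $\sum_jz_j=1$, contains three points of $S$. Add the three inequalities $\sum_{j\le r}|z_j-I(j=l)|\le1$ that express this. Using $|z_j-1|+2|z_j|\ge1+|z_j|$, we obtain $3+\sum_{j\le r}|z_j|\le3$. So $z_j=0$ for all $j\le r$. In the same way, containing three points of $T$ forces $z_j=0$ for all $j>r$. The two conclusions are incompatible with $\sum_jz_j=1$. Therefore
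\begin{equation}\label{eq:r}
\text{a translate of $C_r$ contains at most $r+2$ of the $2r$ points of $S\cup T$.}
\end{equation}
Thus $C_3$ lacks the covering property in dimension $5$, and so does $C_3\times[-1,1]^{d-5}$ in dimension $d>5$.

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $S$ and $T$ be nonempty finite sets with all differences $s-t$ in $C$, and put $N=|S\cup T|$. Suppose that no translate of $C$ contains more than $q_0N$ of these points, where $q_0<1$. Then $S$ and $T$ are disjoint, because a common point would be the center of a translate containing both sets. For any $q\in(q_0,1)$, we construct a counterexample with $q_1\le q$. This proves (i), with $q_0=1-1/N$. By \eqref{eq:r} it also proves (ii), with $q_0=1/2+1/r$ and $r$ large.

\paragraph{The target.}
For $w\in S\cup T$, let $Q_w=(1-\zeta)w+(\zeta/2)C$. Choose $\zeta\in(0,1)$ so small that these sets are disjoint and that no translate of $C$ meets more than $q_0N$ of them. This is possible by compactness. For $u\in Q_s$ and $v\in Q_t$, we have $u-v\in(1-\zeta)C+\zeta C=C$. So the CMH never moves between $Q_s$ and $Q_t$.

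Inside each $Q_s$, $s\in S$, choose disjoint balls $Q_{s,1},Q_{s,2},\ldots$, with $Q_{s,n}$ of volume at most $4^{-n}$. Write $\mathsf u_A$ for the uniform density on $A$ and $\phi$ for the standard Normal density on $\R^d$. With $\epsilon=\min\{q-q_0,1/2\}$, define
\[
\pi(u,n)=2^{-n}h_n(u),\qquad
h_n=\frac{1-\epsilon/n}{N}\Big(\sum_{s\in S}\mathsf u_{Q_{s,n}}+\sum_{t\in T}\mathsf u_{Q_t}\Big)+\frac\epsilon n\,\phi .
\]
This density is everywhere positive. Under each $h_n$, every translate of $C$ has mass at most $q_0+\epsilon\le q$.

\paragraph{The GS is uniformly ergodic.}
Fix $t\in T$. For every $n$, we have $h_n\ge\mathsf u_{Q_t}/(2N)$. Hence updating block 1 and then block 2 produces $X_2=1$ with a probability bounded below, uniformly in the starting point. A further update of block 1 then has density $h_1$. So $P_{GS}^3$ satisfies a uniform minorization.

\paragraph{The CMH is Harris ergodic.}
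The neighborhoods are bounded and $h_n>0$, so any two points are both far from a set of positive mass. Two updates of block 1 followed by one of block 2 therefore have an everywhere positive density. The chain is thus irreducible and aperiodic. By Step 1 of Section \ref{sec:erg}, it converges from every point.

\paragraph{The CMH has no gap.}
Let $A_n=\bigcup_sQ_{s,n}$ and $G_n=A_n\times\{n\}$. Then $2^{-n}/(2N)\le\varpi(G_n)\le1/2$. An update of block 1 can leave $G_n$ only by moving outside both $A_n$ and all the $Q_t$. This has probability at most $\epsilon/\{n(1-q)\}$. The stationary flow out of $G_n$ through updates of block 2 is at most
\[
\varpi(X_1\in A_n,\ X_2\ne n)\le\int_{A_n}\phi(u)\,du\le N4^{-n}.
\]
Consequently,
\[
\frac{\E_{CMH}(I_{G_n})}{\Var_\varpi I_{G_n}}\le\frac{2\epsilon}{n(1-q)}+4N^22^{-n}\to0 .
\]
So $\Gap(P_{CMH})=0$, and the CMH is not geometrically ergodic.

\paragraph{Part (iii).}
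Use the same formula for $\pi$, with $d=1$, $N=2$, $\epsilon=1/2$, $Q_s=[1,2]$ and $Q_t=[-2,-1]$. Given $X_2=n$, let $v\in B(u)$ if one of $u,v$ lies in $Q_s$ and the other in $Q_t$, or if $|u-v|\le r_n$. Both intervals have mass strictly less than $1/2$ under $h_n$, and $h_n$ is bounded. So $r_n>0$ can be chosen to make every neighborhood have mass at most $1/2$. The three preceding paragraphs then apply with $q=1/2$.

\subsection{Proof of Proposition \ref{prop:const}}

Take $\varpi=\nu\times\nu$ and $p_1=p_2=1/2$, and update the second block exactly. Then $\Gap(P_{GS})=1/2$. Testing with a function $g$ of the first block shows that the ratio of the gaps is at most $\E_k(g)/\Var_\nu g$.

(i) Let $\nu$ be uniform on $[0,1]$, and let $A_+$ and $A_-$ be disjoint subintervals of length $q$. Put $B(u)=\{u\}\cup A_\mp$ for $u\in A_\pm$, and $B(u)=\{u\}$ otherwise. For $g=I_{A_+}-I_{A_-}$, we have $\Var_\nu g=2q$ and $\E_k(g)=2q(1-2q)$.

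(ii) Let $e$ be a boundary point of $C$, and let $\delta=1-q$. Let $\nu$ put masses $\delta$, $\frac12-\delta$, $\frac12-\delta$, $\delta$ at the points $-1.2e$, $-0.4e$, $0.4e$, $1.2e$. No translate of $C$ contains both end points, and $0.4e+C$ contains the last three points, so $q_1=q$. Let $g$ be the indicator of $\{-1.2e,0.4e\}$. The only far pair on which $g$ differs is the pair of end points, and $D=1/2$ at each of them. Hence $\E_k(g)=2\delta^2$, while $\Var_\nu g=1/4$.

(iii) Let $s_j=2e_j-\frac12(1,\ldots,1)$ and $t_j=-s_j$ for $j\le d$, and let $\nu$ be uniform on these $2d$ points. For $j\neq l$,
\[
\|s_j-s_l\|_\infty=\|t_j-t_l\|_\infty=2,\qquad\|s_j-t_l\|_\infty=1,\qquad\|s_j-t_j\|_\infty=3 .
\]
A translate of the cube contains at most one point of each pair $\{s_j,t_j\}$. So $q_1=1/2$, and $D=1/2$ at every support point. The indicator $g$ of $\{s_1,\ldots,s_d\}$ has $\E_k(g)=1/(2d)$ and $\Var_\nu g=1/4$.

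\subsection{Proof of Proposition \ref{prop:nn}}

The full conditional densities are bounded, so (R) holds with $W=1$. Their supports are connected. For $\mathrm{CMH}_c$, both blocks are of type (c), with $d_i=1$ and $1-q_i=2\Phi(-c)$. The claims about $\mathrm{CMH}_c$ follow from Theorem \ref{thm:main}.

For $\mathrm{CMH}_q$, the move density is
\[
k(u,v)=\frac{I(v\notin B(u),\ u\notin B(v))}{1-q}.
\]
Let $F$ be the distribution function of $\nu$. If $v\in B(u)$, then the interval between $u$ and $v$ has mass at most $q$. Hence $k(u,v)\ge I(|F(u)-F(v)|>q)$.

Suppose that $q<1/2$. Then \eqref{eq:K} holds with $\delta=1-2q$. Apply \eqref{eq:poinc} to the uniform distribution on $[0,1]$ and intervals of radius $q$, and change variables by $F$. This gives $\E_k(g)\ge(1-2q)^2\Var_\nu g/108$, so $\mathrm{CMH}_q$ has a positive gap. After the same change of variables, Step 3 of Section \ref{sec:erg} excludes period $2$. The remaining arguments of Sections \ref{sec:erg} and \ref{sec:all} use only \eqref{eq:K} and (R), so they give geometric ergodicity from every point.

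Suppose that $q>1/2$. Every interval of mass $q$ contains all $u$ with $1-q<F(u)<q$, and from such a value every proposal is rejected. Near the origin, both coordinates have such values. A chain started there never moves.

\subsection{Proof of Proposition \ref{prop:re}}

All three blocks use bodies with the covering property, and their full conditionals have connected support. After shifting and rescaling, each block has a fixed distribution with unbounded support and a fixed body $C$. Choose two sets of positive mass whose distance from each other exceeds the diameter of $C$. Every translate of $C$ misses one of them, so $q_i<1$. By Theorem \ref{thm:main}(ii), the CMH is geometrically ergodic.

It remains to verify (R). Take $W=(1+\lambda_\theta+\lambda_e)^K$ and $r=1$. Updates of $\theta$ and $\xi$ do not change $W$. After an update of $\lambda$, the mean of $W$ is bounded by a constant, because the Gamma shapes are fixed and the rates are bounded below. Hence $P_{GS}W\le LW$ for some $L$.

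The conditional densities of $\theta$ and $\xi$ are at most $(\lambda_\theta+J\lambda_e)^{K/2}$ and $(s_0+K\lambda_\theta)^{1/2}$, and both bounds are at most a constant multiple of $W$. Finally, a Gamma density with shape $\alpha$, evaluated at a fixed point $y>0$, is at most $\alpha^\alpha e^{-\alpha}/\{y\,\Gamma(\alpha)\}$ for every value of the rate. So (R) holds, and Theorem \ref{thm:main}(iii) completes the proof.

\end{document}
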